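# The Price of Lyapunov Decay in Sampled Control-Centric Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the control-centric framework of Mudrik, Kaminer, Kragelund, and Clark, an optimizer is a feedback around an integrator that forces the squared stationarity residual to decay at all times. This paper determines how often a piecewise-constant control must be updated to keep that property. We consider unconstrained problems with condition number $\kappa$ and no bound on third derivatives of the cost. For large $\kappa$, reducing the residual by a factor $2^k$ takes, in the worst case, $\Theta(\kappa k)$ updates for strongly convex optimization and $\Theta(\kappa^2k)$ for strongly convex-strongly concave minimax problems. The lower bounds hold in two variables, even for a controller that knows the entire problem, and the sampled gradient dynamics attain them. We then allow the squared residual to exceed its past values by a factor $1+\delta$. For optimization with $0\le\delta\le\kappa$, one halving takes $\Theta(\min\{\kappa,\sqrt{\kappa/\delta}\})$ updates. The same order holds for strongly monotone problems when $1/\kappa\le\delta\le\kappa$.

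**Index Terms:** Lyapunov methods; control-centric optimization methods; event-triggered control; lower bounds; minimax problems.

## I. Introduction

Continuous-time optimizers can be designed to converge at almost any desired rate. The framework of [1] makes this systematic. It encodes the optimality conditions in a stationarity mapping $\mathbf S$, takes $V=\frac12\|\mathbf S\|^2$ as an optimization Lyapunov function (OLF), and steers the plant $\dot{\mathbf z}=\mathbf u$ so that $\dot V\le-\sigma(V,t)$. The decay law $\sigma$ selects exponential, finite-time, fixed-time, or prescribed-time (PT) convergence. The Hessian-gradient dynamics (HGD), Newton dynamics (ND), and gradient dynamics (GD) each realize it.

A digital controller, however, holds its output between updates. The discussion in [1, Sec. III-F] recommends implementations guided by the Lyapunov inequality and leaves their cost open. Because HGD and ND use curvature, one might expect them, or some better realization, to need far fewer updates than GD. We show that in the worst case no realization does, if $V$ must also decay between updates.

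Event-triggered control preserves a Lyapunov inequality by updating just before it fails [2], [3]. It has been applied to time-varying optimization [4] and, with a Lyapunov function on an enlarged state, to accelerated flows [5]. These works analyze particular controllers. Lower bounds in optimization usually restrict the information or the steps available to a method. This is so for the classical oracle bounds [6], [7], for results on overshoot and anytime acceleration [8]–[10], and for the minimum-time view of first-order methods [11].

The closest precedent for our approach is the straight-line complexity of interior-point methods [12], [13], which counts the segments of any polygon near the central path of a linear program. We borrow that viewpoint and replace the neighborhood of the path by the decay requirement. Table I summarizes the outcome.

**TABLE I.** Worst-case cost of reducing $\|\mathbf S\|$ by a factor $2^k$, for large $\kappa$. The first cost column is classical and refers to large $k$ and large dimension. The other two are proved here.

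| Problem | First-order evaluations, no decay requirement | Updates, $V$ nonincreasing | Updates, overshoot $1/\kappa\le\delta\le\kappa$ and $k=1$ |
|---|---|---|---|
| Strongly convex | $\Theta(\sqrt\kappa\,k)$ | $\Theta(\kappa k)$ | $\Theta(\sqrt{\kappa/\delta})$ |
| Strongly monotone | $\Theta(\kappa k)$ | $\Theta(\kappa^2k)$ | $\Theta(\sqrt{\kappa/\delta})$ |

The main contribution is a set of tight lower bounds that apply to every sampled realization built on the quadratic OLF. They are geometric, so Hessians, memory, and knowledge of the solution do not help. Under exact decay, the number of updates per halving is of the order of the square of the unrestricted first-order cost. For optimization we also determine the whole trade-off between overshoot and the cost of one halving. For strongly monotone problems, the range $\kappa^{-6}<\delta<1/\kappa$ remains open.

Section II sets up the model, and Section III gives two sampled realizations. Sections IV and V prove that they are optimal in the ranges above. Section VI concludes, and the Appendix contains the longer proofs.

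## II. Mathematical Background

Vectors and matrices are bold. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\operatorname{sym}$ for the symmetric part of a matrix. All constants, including those in $\Theta(\cdot)$, are absolute.

### A. Stationarity Mapping

**Assumption II.1.** The mapping $\mathbf S:\mathbb R^n\to\mathbb R^n$ is $\mathcal C^1$, with $\operatorname{sym}(\nabla\mathbf S)\succeq\mathbf I$ and $\|\nabla\mathbf S\|\le\kappa$ everywhere.

The monotonicity modulus is scaled to one. Such a mapping is a bijection with a 1-Lipschitz inverse. The assumption covers $\mathbf S=\nabla J$ for strongly convex $J$, the mapping $\mathbf S=(\nabla_{\mathbf x}J,-\nabla_{\mathbf y}J)$ for strongly convex-strongly concave $J$, and the pseudogradient of a strongly monotone game, each with a bounded Jacobian. Throughout, $V=\frac12\|\mathbf S\|^2$.

### B. Decay Requirement and Update Count

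A trajectory is a solution of $\dot{\mathbf z}=\mathbf u(t)$ on a compact interval $[0,T]$, with $\mathbf u$ piecewise continuous.

**Definition II.2 (Admissible Trajectory).** For $\delta\ge0$, a trajectory is $\delta$-admissible if
$$V(\mathbf z(t))\le(1+\delta)\,V(\mathbf z(s))\qquad\text{for all } s\le t. \tag{1}$$

Every trajectory that obeys one of the decay laws of [1] is $0$-admissible.

**Definition II.3 (Update Count).** A trajectory uses $K$ updates if $\mathbf u$ is piecewise constant with $K$ pieces. It makes $k$ halvings if $\|\mathbf S(\mathbf z(T))\|\le2^{-k}\|\mathbf S(\mathbf z(0))\|$, where $k\ge1$ is an integer.

Let $N_{\rm mon}(\kappa,\delta,k)$ be the least $K$ such that, for every $n$, every $\mathbf S$ satisfying Assumption II.1, and every initial state, some $\delta$-admissible trajectory makes $k$ halvings with at most $K$ updates. Define $N_{\rm opt}(\kappa,\delta,k)$ in the same way with $\mathbf S$ restricted to gradients.

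The trajectory may depend on the entire problem, so a lower bound on these numbers applies to every feedback. Clearly $N_{\rm opt}\le N_{\rm mon}$, and both are nonincreasing in $\delta$.

## III. Sampled Realizations

### A. Exact Decay

The first realization holds the GD direction. The estimates are elementary and serve as the benchmark.

**Lemma III.1 (Sampled GD).** For $\kappa\ge1$,
$$N_{\rm mon}(\kappa,0,k)\le4\kappa^2k,\qquad N_{\rm opt}(\kappa,0,k)\le6\kappa k .$$

*Proof.* Let $\mathbf F=\mathbf S(\mathbf z)\ne\mathbf 0$. Move along $\mathbf z-h\mathbf F$ and put $\mathbf E=\mathbf S(\mathbf z-h\mathbf F)-\mathbf F$. With $\mathbf H$ the Jacobian at the moving point,
$$dV/dh=-\mathbf F^\top\mathbf H\mathbf F-\mathbf E^\top\mathbf H\mathbf F .$$
For $h\le1/(2\kappa^2)$ this is at most $-(1-\kappa^2h)\|\mathbf F\|^2\le-V(\mathbf z)$. One update therefore multiplies $V$ by at most $1-1/(2\kappa^2)$, which gives the first bound.

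If $\mathbf S$ is a gradient, hold until $\|\mathbf E\|$ first equals $\|\mathbf F\|/\sqrt{2\kappa}$. This happens because $\|\mathbf E\|\ge h\|\mathbf F\|$. Until then, symmetry of $\mathbf H$ gives
$$dV/dh\le-\tfrac12\mathbf F^\top\mathbf H\mathbf F+\tfrac12\mathbf E^\top\mathbf H\mathbf E\le-\tfrac14\mathbf F^\top\mathbf H\mathbf F .$$
Moreover, $\|\mathbf H\mathbf F\|^2\le\kappa\,\mathbf F^\top\mathbf H\mathbf F\le\kappa(\mathbf F^\top\mathbf H\mathbf F)^2/\|\mathbf F\|^2$. Since $d\mathbf E/dh=-\mathbf H\mathbf F$, it follows that $\int\mathbf F^\top\mathbf H\mathbf F\,dh\ge\|\mathbf F\|^2/(\sqrt2\,\kappa)$. One update thus multiplies $V$ by at most $1-1/(3\kappa)$. ∎

In both cases $dV/dh\le-V(\mathbf z)/2$. Traversing these finitely many segments fast enough therefore enforces any of the four decay laws as an inequality.

### B. Decay With Overshoot

**Lemma III.2 (Corrected Newton Chords).** For $1/\kappa\le\delta\le\kappa$,
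$$N_{\rm mon}(\kappa,\delta,k)\le40\,k\sqrt{\kappa/\delta}.$$

The name refers to the construction, which follows a chord of the ND trajectory after shifting it by a gradient step.

*Proof sketch.* On the chord itself, an error of size $\theta$ in $\mathbf S$ may change $V$ by order $\theta$. On the shifted chord, monotonicity limits the increase to order $\theta^2$. If the error becomes too large, an extragradient correction turns it into a decrease of $V$. The full argument is in Appendix A. ∎

This realization looks ahead along the ND trajectory. The lemma counts its control updates, not the evaluations of $\mathbf S$ needed to compute them.

## IV. Unconstrained Optimization

### A. Problem Setup

Let $\kappa\ge16$ and $\omega=\sqrt\kappa/4$. For $\mathbf z=(x,y)$, put
$$\alpha=x+\omega y,\qquad w=x+2\omega y .$$
Given $g\in\mathcal C^1(\mathbb R)$ with $|g'|\le1/2$, define
$$J_g(x,y)=2\alpha^2+4\int_0^\alpha g(s)\,ds+2\omega^2y^2. \tag{2}$$
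With $a=1+g'(\alpha)$ and $\mathbf D=\operatorname{diag}(1,\omega)$,
$$\nabla^2J_g=4\,\mathbf D\begin{bmatrix}a&a\\a&a+1\end{bmatrix}\mathbf D .$$
The middle matrix has determinant $a\in[1/2,3/2]$ and trace $2a+1$, so its eigenvalues lie in $[1/4,4]$. Hence $\mathbf S=\nabla J_g$ satisfies Assumption II.1.

Setting $p=\alpha+g(\alpha)$ and $e=w+g(\alpha)$, we have $\mathbf S=4(p,\omega e)$ and
$$V=8W,\qquad W=p^2+\omega^2e^2. \tag{3}$$
The OLF thus has a narrow valley along the curve $w=-g(\alpha)$, which winds when $g$ oscillates.

### B. Results

Write $\Phi=\min\{\kappa,\sqrt{\kappa/\delta}\}$, with $\Phi=\kappa$ when $\delta=0$.

**Theorem IV.1 (Overshoot Trade-off).** Let $\kappa\ge1$ and $0\le\delta\le\kappa$, and suppose $M=\lfloor10^{-6}\Phi\rfloor\ge1$. There are a real-analytic cost of the form (2) and an initial state with the following property. On every $\delta$-admissible trajectory that makes one halving, $u_1+2\omega u_2$ takes alternating signs at no fewer than $M/2$ successive times.

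Consequently, for all $\kappa\ge1$ and $0\le\delta\le\kappa$,
$$N_{\rm opt}(\kappa,\delta,1)=\Theta\big(\min\{\kappa,\sqrt{\kappa/\delta}\}\big).$$

*Proof sketch.* The valley has $M$ bends. Condition (1) lets $|e|$ grow by only a small fraction of their amplitude per bend. This bounds the total change of $e$ from bend to bend, so $w$ must follow most of the bends. The details are in Appendix B. ∎

The first statement does not require a sampled control, so it applies to HGD, ND, and GD themselves. It also covers higher-order holds: a control that is piecewise polynomial of degree at most $d$ needs at least $M/(2d+2)$ pieces.

Under exact decay, the cost recurs at every halving.

**Theorem IV.2 (Exact Decay).** For $\kappa\ge3200$ and every $k\ge1$,
$$\kappa k/64000\le N_{\rm opt}(\kappa,0,k)\le6\kappa k .$$
The lower bound holds for $n=2$.

*Proof sketch.* We repeat the bends at every scale and add a much finer ripple. The ripple prevents a polygon with few segments from climbing the side of the valley, so the polygon must follow every bend. The details are in Appendix C. ∎

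## V. Minimax and Nash Equilibrium Seeking Problems

### A. Problem Setup

For $J=x^2-y^2+bxy$ with $b$ large, GD spirals slowly toward the saddle point, whereas one radial segment reaches it with $V$ decreasing. We remove such shortcuts by reversing the sign of the coupling $J_{xy}$ on many small squares. This barely changes $\mathbf S$, but inside a square, $V$ increases along every direction that points appreciably inward.

The squares must be well separated and still block the view in all directions. The following theorem supplies their centers.

**Lemma V.1 (Alon [14]).** There is a set $\mathcal Z\subset\mathbb R^2$, with pairwise distances at least $1$, such that every segment of length $\vartheta^{-1-o(1)}$ passes within distance $\vartheta$ of a point of $\mathcal Z$, as $\vartheta\to0$. In particular, length $\vartheta^{-3/2}$ suffices for all sufficiently small $\vartheta$.

### B. Results

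**Theorem V.2 (Strongly Convex-Strongly Concave Minimax).** There are constants $c,\kappa_0>0$ such that, for $\kappa\ge\kappa_0$, $0\le\delta\le\kappa^{-6}$, and $k\ge1$,
$$c\,\kappa^2k\le N_{\rm mon}(\kappa,\delta,k)\le4\kappa^2k .$$
The lower bound is attained by $\mathbf S=(J_x,-J_y)$ for a strongly convex-strongly concave $J\in\mathcal C^2(\mathbb R^2)$.

*Proof sketch.* Here $b$ is of order $\kappa$. A segment that points inward at an angle much larger than $1/b$ soon meets a square and violates (1). Every admissible segment in the perturbed region therefore reduces $\|\mathbf z\|^2$ by a fraction $O(b^{-2})$. The construction and the estimates are in Appendix D. ∎

**Corollary V.3.** For $1/\kappa\le\delta\le\kappa$, we have $N_{\rm mon}(\kappa,\delta,1)=\Theta(\sqrt{\kappa/\delta})$.

*Proof.* Combine Lemma III.2, Theorem IV.1, and $N_{\rm opt}\le N_{\rm mon}$. ∎

For strongly monotone problems, allowing $V$ to double thus lowers the cost of a halving from order $\kappa^2$ to order $\sqrt\kappa$.

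**Remark V.4 (Prescribed Time).** Suppose updates are at least $\Delta$ apart. On the problems of Theorems IV.2 and V.2, making $k$ halvings under any decay law takes time $\Omega(\kappa k\Delta)$ and $\Omega(\kappa^2k\Delta)$, respectively, for large $\kappa$. No sampled PT realization can meet an earlier deadline.

**Remark V.5 (Scope).** The bounds concern the quadratic OLF and its behavior between updates. If decay were required only at update instants, or if the OLF were $J-J^\star$ with $J$ convex, a controller that knows the solution would need one update. The hard problems depend on the parameters $\kappa$, $\delta$, and $k$, and their Hessians vary rapidly, which the $\mathcal C^2$ hypothesis of [1] permits. The constants have not been optimized.

## VI. Conclusions

In continuous time, the convergence regime of a control-centric optimizer is a free design choice. With a piecewise-constant control, keeping the quadratic OLF decreasing costs order $\kappa$ updates per halving for optimization and order $\kappa^2$ for minimax problems, in the worst case. No realization improves on sampled GD by more than a constant factor. An overshoot $\delta\in[1/\kappa,\kappa]$ brings the cost of one halving to order $\sqrt{\kappa/\delta}$. We have not determined the cost for strongly monotone problems with $\kappa^{-6}<\delta<1/\kappa$, nor whether the factor $k$ in Lemma III.2 is necessary.

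## Appendix

### A. Proof of Lemma III.2

Put
$$\theta=\sqrt{\delta/10},\qquad \nu=\min\{\theta^2,\ \theta/\sqrt\kappa,\ 1/8\},\qquad \bar h=1/(2\kappa).$$
We first build one stage from a state $\mathbf z_0$ with $\mathbf S(\mathbf z_0)\neq\mathbf 0$. Replacing $\mathbf S$ by $\mathbf S(\rho\,\cdot)/\rho$ preserves Assumption II.1, so we may assume that $\mathbf F_0=\mathbf S(\mathbf z_0)$ has norm one. For $s\in[0,1]$, set
$$\mathbf F_s=(1-s\nu)\mathbf F_0,\qquad \mathbf z_1=\mathbf S^{-1}(\mathbf F_1),\qquad \mathbf z_s=(1-s)\mathbf z_0+s\mathbf z_1 .$$
Then $\|\mathbf z_1-\mathbf z_0\|\le\nu$.

*Step 1 (residual inequality).* Average the monotonicity inequalities at $\mathbf z_0$ and $\mathbf z_1$ with weights $1-s$ and $s$. For every $\mathbf y$, this gives
$$\langle\mathbf S(\mathbf y)-\mathbf F_s,\mathbf y-\mathbf z_s\rangle\ge-s(1-s)\langle\mathbf F_1-\mathbf F_0,\mathbf z_1-\mathbf z_0\rangle\ge-s(1-s)\nu^2 .$$
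This is the transportation formula for monotone operators [15].

Let $\Gamma$ be the polygon $(0,0)\to(0,\bar h)\to(1,\bar h)\to(1,0)$ in the $(s,h)$-plane. For $(s,h)\in\Gamma$, any vector $\mathbf G$, and $\mathbf y=\mathbf z_s-h\mathbf G$, we have
$$2\langle\mathbf S(\mathbf y)-\mathbf F_s,\mathbf G\rangle\le\kappa\nu^2\le\theta^2 .$$
Indeed, for $h>0$ this follows by dividing the previous inequality by $h$, and for $h=0$ the left side vanishes. Equivalently,
$$\|\mathbf S(\mathbf y)\|^2\le\|\mathbf F_s\|^2+\theta^2+\|\mathbf S(\mathbf y)-\mathbf G\|^2-\|\mathbf G-\mathbf F_s\|^2. \tag{4}$$

*Step 2 (shifted chord).* Let $(s,h)$ traverse $\Gamma$ and follow $\mathbf y=\mathbf z_s-h\mathbf F_s$. This is a polygon with three segments from $\mathbf z_0$ to $\mathbf z_1$. Stop if $\|\mathbf S(\mathbf y)-\mathbf F_s\|$ reaches $2\theta$. Until then, (4) with $\mathbf G=\mathbf F_s$ gives $\|\mathbf S\|^2\le1+5\theta^2$. If we never stop, we arrive at $\mathbf z_1$, where $\|\mathbf S\|=1-\nu$.

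*Step 3 (correction).* If we stop at $\mathbf y_1$, freeze $(s,h)$ and take an extragradient step, as in [16], [17]. With $\mathbf G_1=\mathbf S(\mathbf y_1)$, follow the segment
$$\mathbf y=\mathbf z_s-h\mathbf G_\tau,\qquad \mathbf G_\tau=(1-\tau)\mathbf F_s+\tau\mathbf G_1,\qquad 0\le\tau\le1 .$$
Since $\|\mathbf y-\mathbf y_1\|\le\tau\theta/\kappa$, we have
$$\|\mathbf S(\mathbf y)-\mathbf G_\tau\|\le\tau\theta+2(1-\tau)\theta .$$
By (4), $\|\mathbf S\|^2\le1+5\theta^2$ on this segment. At its end, $\|\mathbf S\|^2\le1-2\theta^2\le(1-\nu)^2$.

*Step 4 (concatenation).* End the stage at the first point where $\|\mathbf S\|=1-\nu$. It has at most four segments, on which $(1-\nu)^2\le\|\mathbf S\|^2\le1+5\theta^2$. Successive stages therefore satisfy (1), because
$$\frac{1+5\theta^2}{(1-\nu)^2}\le(1+5\theta^2)(1+3\nu)\le1+10\theta^2=1+\delta .$$
Making $k$ halvings takes at most $\lceil k\ln2/\nu\rceil\le k/\nu$ stages. Finally, $1/\nu\le10\sqrt{\kappa/\delta}$ for $1/\kappa\le\delta\le\kappa$. ∎

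### B. Proof of Theorem IV.1

Take $g(\alpha)=A\cos(\pi M\alpha)$ with $A=1/(2\pi M)$, and start at $\alpha=3$, $e=0$. Then $W(0)\le(3+A)^2\le10$. Consider a $\delta$-admissible trajectory that makes one halving.

*Step 1 (additive overshoot).* For $s\le t$, (1) gives
$$W(t)\le(1+\delta)\min\{W(0),W(s)\}\le W(s)+10\delta. \tag{5}$$

*Step 2 (crossing times).* At the final time $|p|\le\sqrt{10}/2$, so $\alpha<2$. Let $t^*$ be the first time at which $\alpha=2$. For $j=0,\dots,M$, let $t_j$ be the last time in $[0,t^*]$ at which $\alpha=3-j/M$. These times increase with $j$, and a subscript $j$ denotes evaluation at $t_j$.

On $[t_j,t_{j+1}]$ we have $2\le\alpha\le3-j/M$, so $0<p\le p_j$. Also $p_j^2-p_{j+1}^2\le2\sqrt{10}\cdot3/(2M)\le10/M$. Hence (3) and (5) yield
$$|e_{j+1}|\le\min_{[t_j,t_{j+1}]}|e|+\gamma,\qquad |e_0|\le\gamma, \tag{6}$$
where $\gamma^2=10(\delta+1/M)/\omega^2$. By the choice of $M$,
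$$M^2\gamma^2=160(\delta M^2+M)/\kappa\le3.2\cdot10^{-4}<(12\pi)^{-2},$$
so $\gamma\le A/6$.

*Step 3 (variation of $e$).* We claim that
$$|e_{j+1}-e_j|\le|e_j|-|e_{j+1}|+2\gamma .$$
If $e_je_{j+1}\ge0$, this follows from $|e_{j+1}|\le|e_j|+\gamma$. Otherwise $e$ vanishes in between, so (6) gives $|e_{j+1}|\le\gamma$, and the claim follows again. Summing,
$$\sum_{j=0}^{M-1}|e_{j+1}-e_j|\le(2M+1)\gamma\le MA/2 .$$
Call $j$ good if $|e_{j+1}-e_j|<2A$. At most $M/4$ indices are not good.

*Step 4 (alternation).* The increments of $g$ between consecutive times $t_j$ alternate between $2A$ and $-2A$. Since $w=e-g$, two consecutive good indices have increments of $w$ with opposite signs. There are at least $M/2-1$ such pairs. The increments of $w$ therefore contain an alternating subsequence of length at least $M/2$. Inside each of the corresponding intervals, $\dot w=u_1+2\omega u_2$ takes the sign of the increment. This proves the first statement.

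A piecewise-constant control needs a separate piece for each of these times, and a halving always needs at least one piece. Thus $N_{\rm opt}(\kappa,\delta,1)\ge\max\{1,M/2\}\ge10^{-6}\Phi/4$, also when $M=0$. Lemmas III.1 and III.2 give the upper bound $40\Phi$. ∎

### C. Proof of Theorem IV.2

The upper bound is Lemma III.1. For the lower bound, put $M=\omega^2/200\ge1$ and $\alpha_*=2^{-k/2}$. Define
$$g(\alpha)=\frac{\alpha}{16M}\cos(M\ln\alpha)\qquad\text{on }[\alpha_*,1],$$
and extend $g$ by its tangent lines, so that $|g'|\le1/8$ on $\mathbb R$. For $\eta>0$, let
$$g_\eta(\alpha)=g(\alpha)+\tfrac38\,\eta\sin\big((\alpha-1)/\eta\big).$$
Then $|g_\eta'|\le1/2$. Use the cost $J_{g_\eta}$ and start at $\alpha=1$, $w=-g(1)$. With $K=N_{\rm opt}(\kappa,0,k)$, each $\eta$ admits a $0$-admissible polygon with $K$ possibly degenerate segments that makes $k$ halvings.

*Step 1 (limit polygon).* By strong monotonicity, these polygons stay within distance $2\|\mathbf S(\mathbf z(0))\|$ of the initial state, and this bound does not depend on $\eta$. Traverse each segment in unit time, and take a sequence $\eta\to0$ along which all vertices converge. On the limit polygon, let $p=\alpha+g(\alpha)$ and $e=w+g(\alpha)$. We claim that, away from the vertices,
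$$p\dot p+\omega^2e\dot e+\tfrac38|\dot\alpha|\,|p+\omega^2e|\le0. \tag{7}$$

Suppose $\dot\alpha\ne0$ at time $t$. For either sign, there are times $t_\eta\to t$ at which $g_\eta'-g'=\pm3/8$ on the approximating polygons. Passing to the limit in $\dot W\le0$ at those times gives
$$p\dot p+\omega^2e\dot e\pm\tfrac38\dot\alpha\,(p+\omega^2e)\le0 .$$
If $\dot\alpha=0$, the same conclusion follows with $t_\eta=t$. This proves (7).

*Step 2 (confinement).* On $[\alpha_*,1]$ we have $\frac{15}{16}\alpha\le p\le\frac{17}{16}\alpha$. The limit polygon ends with $|p|\le\frac{17}{16}2^{-k}<\frac{15}{16}\alpha_*$. Since $p$ increases with $\alpha$, the polygon reaches $\alpha=\alpha_*$. Consider it up to the first such time, so that $p>0$.

Wherever $\omega^2|e|>8p$, inequality (7) and $|\dot p|\le\frac98|\dot\alpha|$ give
$$\omega^2e\dot e\le|\dot\alpha|\big(\tfrac32p-\tfrac38\omega^2|e|\big)\le-\tfrac3{16}|\dot\alpha|\,\omega^2|e| .$$
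At such points,
$$\frac{d}{dt}\big(\omega^2|e|-8p\big)\le\big(9-\tfrac3{16}\omega^2\big)|\dot\alpha|\le0 .$$
The quantity $\omega^2|e|-8p$ starts negative, so it never becomes positive. Hence, whenever $\alpha\in[\alpha_*,1]$,
$$|e|\le9\alpha/\omega^2<\alpha/(16M).$$

*Step 3 (counting).* Consider the first visits to the levels $\alpha=\exp(-j\pi/M)\ge\alpha_*$, for $j=0,1,\dots$. There are more than $Mk\ln2/(2\pi)>Mk/10$ of them. By Step 2, $w=e-g$ alternates in sign at these visits. Since $w$ is affine on each segment, a segment contains at most two of them. Therefore $K\ge Mk/20=\kappa k/64000$. ∎

### D. Proof of Theorem V.2

The upper bound is Lemma III.1. We prove the lower bound.

*Step 1 (reversing the coupling locally).* Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Put $\varphi(s)=s\chi(s)$, so $|\varphi|\le2$. Define $q\in\mathcal C^2$ by $q''=2|\varphi''|$ and $q(0)=q'(0)=0$. Then $q$ vanishes on $[-1,1]$, both $q'$ and $q''$ are bounded, and $q(s)=O(|s|)$. For $R\ge2$, let
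$$\psi(x,y)=-\varphi(x)\varphi(y)+\big(q(x)-q(y)\big)\chi(x/R)\chi(y/R).$$
This function is supported in $[-2R,2R]^2$ and equals $-xy$ on $[-1,1]^2$. There is a constant $C\ge1$, independent of $R$, such that
$$\|\nabla\psi\|\le C,\qquad\|\nabla^2\psi\|\le C,\qquad\psi_{xx}\ge-C/R,\qquad\psi_{yy}\le C/R. \tag{8}$$

The first two bounds follow from $q=O(R)$ on the support. For the third,
$$\psi_{xx}=-\varphi''(x)\varphi(y)+2|\varphi''(x)|\,\chi(x/R)\chi(y/R)+O(1/R).$$
Both cutoffs equal one wherever the first term is nonzero, so the first two terms have a nonnegative sum. The fourth bound follows in the same way.

*Step 2 (the cost).* Put
$$b=\kappa/(4C),\qquad R=2Cb,\qquad r=b^{-19/4}.$$
Everything below assumes that $b$ exceeds an absolute constant. Let $\Xi$ be the finite set of points $\boldsymbol\xi\in6Rr\,\mathcal Z$ with $0.6\le\|\boldsymbol\xi\|\le0.9$, and define
$$\Psi(\mathbf z)=2br^2\sum_{\boldsymbol\xi\in\Xi}\psi\big((\mathbf z-\boldsymbol\xi)/r\big),$$
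$$J(\mathbf z)=x^2-y^2+bxy+\sum_{j=0}^{k-1}4^{-j}\Psi(2^j\mathbf z).$$
Each term of $\Psi$ is supported within distance $2\sqrt2\,Rr<3Rr$ of its center. These supports are therefore disjoint, and they lie in $\{1/2<\|\mathbf z\|<1\}$. Hence at most one perturbation is active at any point.

By (8), $J_{xx}\ge1$, $J_{yy}\le-1$, and $\|\nabla^2J\|\le\sqrt{b^2+4}+2Cb\le\kappa$. Thus $\mathbf S=(J_x,-J_y)$ satisfies Assumption II.1. Moreover,
$$\mathbf S(\mathbf z)=\mathbf P\mathbf z+\mathbf E(\mathbf z),\qquad\mathbf P=2\mathbf I+b\mathbf Q,\qquad\mathbf Q=\begin{bmatrix}0&1\\-1&0\end{bmatrix}, \tag{9}$$
where $\|\mathbf P\mathbf z\|=\sqrt{b^2+4}\,\|\mathbf z\|$ and $\|\mathbf E(\mathbf z)\|\le4Cbr\|\mathbf z\|\le b^{-3}\|\mathbf z\|$.

*Step 3 (inward directions raise $V$).* Within distance $r$ of a point of $\Xi$, we have $\nabla\mathbf S=\mathbf P^\top$. Also $(\mathbf P^\top)^2=-(b^2-4)\mathbf I-4b\mathbf Q$. At such points, the derivative of $V$ along a unit vector $\mathbf v$ is therefore
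$$\mathbf S^\top\mathbf P^\top\mathbf v\ge-(b^2-4)\langle\mathbf z,\mathbf v\rangle-4b-1 .$$
This is at least $b$ whenever $\langle\mathbf z,\mathbf v\rangle\le-6/b$.

*Step 4 (progress of one segment).* Consider a $\delta$-admissible segment with unit direction $\mathbf v$ inside the annulus $\mathcal A=\{0.7\le\|\mathbf z\|\le0.8\}$. With respect to arc length, $\zeta=\langle\mathbf z,\mathbf v\rangle$ has derivative $1$ and $\|\mathbf z\|^2$ has derivative $2\zeta$. The points with $\zeta\le-6/b$ thus form an initial subsegment, which we call the steep part.

Suppose the steep part has length at least $b^{-2}$. Apply Lemma V.1 with $\vartheta=1/(12R)$. Every segment of length
$$6Rr(12R)^{3/2}=O(b^{-9/4})$$
passes within $r/2$ of a point of $6Rr\,\mathcal Z$. For a segment in $\mathcal A$, that point belongs to $\Xi$. So the steep part contains a piece of length $r/2$ that stays within distance $r$ of a point of $\Xi$.

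By Step 3, $V$ increases on this piece by at least $br/2$. Since $V\le b^2$ on $\mathcal A$, the relative increase is at least
$$b^{-23/4}/2>b^{-6}\ge\kappa^{-6}\ge\delta,$$
which contradicts (1).

The steep part is therefore shorter than $b^{-2}$ and reduces $\|\mathbf z\|^2$ by at most $2b^{-2}$. The rest of the segment reduces it by at most $\int_{-6/b}^02|\zeta|\,d\zeta=36b^{-2}$. Crossing $\mathcal A$ inward reduces $\|\mathbf z\|^2$ by $0.15$, so it takes at least $0.15\,b^2/38>b^2/300$ segments.

*Step 5 (all scales).* Start at $\mathbf z(0)=(1,0)$. By (9), a trajectory that makes $k$ halvings ends with $\|\mathbf z\|\le1.1\cdot2^{-k}$. It therefore crosses each of the disjoint annuli $2^{-j}\mathcal A$, $0\le j<k$, from the outer to the inner boundary.

On the $j$th annulus $\mathbf S(\mathbf z)=2^{-j}\mathbf S(2^j\mathbf z)$, so Step 4 applies to each crossing. Each crossing thus has at least $b^2/300-1$ update instants in its interior. The total is at least $k(b^2/300-1)\ge c\,\kappa^2k$. ∎
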